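# Exact Recovery of Both Directions of Every Link in Bi-directed Dynamical Networks from a Single Frequency

Claude

*Autonomous unpublished manuscript*

*Abstract*—Wiener filtering of a bi-directed network produces spurious edges between two hop neighbors, which topology learning discards. We ask whether the values on these edges can separate the two directions of each true link, and answer completely for networks without cycles of length three or four. If the network has $b$ nodes of degree at least three and $c$ independent cycles, its output spectrum at one frequency generically determines all transfer functions and noise spectra at that frequency if and only if $b+2c\ge3$. For a radial network, three branch nodes are therefore necessary and sufficient. The criterion holds for nodes of any dimension and needs no delay, causality or knowledge of the noise. We also describe all networks with a given spectrum on the exceptional trees, give a closed form reconstruction for scalar nodes, and apply it to radial power grids.

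## I. INTRODUCTION

In power, thermal and biological networks, neighboring components act on each other, so every link is a feedback loop. Often such a system can only be watched while unknown disturbances drive it. One then wants to know which links exist and how strongly each end of a link acts on the other.

Talukdar, Deka, Materassi and Salapaka [1] address the first question for trees. Wiener filtering returns the true edges together with spurious edges between two hop neighbors [2], and graph separation removes the latter. Later work treats meshed networks with a physical phase structure [3] and latent nodes [4]. The output is an undirected graph. This article concerns the second question: *do the Wiener filters and their error spectra at a frequency determine both transfer functions of every link at that frequency?* For a single link they do not, since six real unknowns face four real data. We show that the spurious edges supply the missing information once the network branches enough.

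Established results on identifying feedback loops use other information. Spectral factorization [5], [6], [7] uses all frequencies, together with causality, minimum phase and conditions on the direct feedthrough. The method of [8] requires a known excitation, and [9] assumes identical noise spectra. At one frequency our model is a cyclic linear structural equation model. The half-trek criterion [10] cannot start in such a model when every node influences every other. A directed cycle generically has two solutions [11]. The recent criterion of [12] requires non-Gaussian noise, and that of [13] concerns directed trees without feedback. For the related Lyapunov model, the main sufficient condition in [14] requires known noise intensities and node-disjoint two-way links.

Our main contribution is the exact criterion $b+2c\ge3$, together with its counterpart $b+c\ge2$ for static real networks (Theorem 5.4). To our knowledge, it is the first such classification for networks with feedback on every link and unknown noise. On paths, on trees with one branch node and on trees with two, the solutions form a Grassmannian, a unitary group and a set of $2^d$ points respectively, where $d$ is the node dimension. For a generic radial grid with three branch nodes, one spectral matrix yields the topology and all swing parameters up to a common scale.

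Sections II and III fix the terminology and the model. Section IV extracts information from the spurious edges. Section V contains the classification and the algorithm. Section VI treats power grids, Section VII gives examples, and Section VIII concludes.

## II. PRELIMINARIES

Throughout, $G$ is a connected undirected graph on $n\ge2$ nodes **with no cycle of length three or four**. We write $i\sim j$ for adjacency and $\mathcal N(i)$ for the set of neighbors of $i$.

*Definition 1 (Kins):* Two nodes are kins if their distance is one or two. Kins are joined by exactly one path of length at most two.

*Definition 2 (Branch Node, Cycle Rank):* A branch node has degree at least three. The number of branch nodes is $b$. The cycle rank $c$ is the number of edges minus $(n-1)$. If $b=0$, then $G$ is a path or a ring.

*Definition 3 (Chains):* Let $b\ge1$. A *connecting chain* is a sequence $u-w_1-\cdots-w_p-v$, $p\ge0$, where $u,v$ are branch nodes, possibly equal, and the $w_i$ are distinct nodes of degree two. A *pendant chain* is a path $u-w_1-\cdots-w_p$, $p\ge1$, from a branch node through nodes of degree two to a leaf $w_p$. In both cases $w_1,\dots,w_p$ form the *interior*.

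The chains partition the edges. The connecting chains form a connected multigraph on the branch nodes with cycle rank $c$, so there are $b+c-1$ of them.

*Definition 4 (Generic):* A property holds generically on a real vector space if it holds outside a semialgebraic set of smaller dimension.

We use the standard dimension theory of semialgebraic sets [15]. In particular, if the nonempty fibers of a semialgebraic map have dimension at most (at least) $r$, then the dimension of the domain is at most (at least) that of the image plus $r$.

## III. LINEAR DYNAMIC GRAPHS AT ONE FREQUENCY

A bi-directed linear dynamic graph (LDG) [1], [2] on $G$ is a system

$$x_i=e_i+\sum_{j\sim i}H_{ij}(z)\,x_j,$$

where the $e_i$ are mutually uncorrelated wide sense stationary processes. We allow each $x_i$ to have dimension $d\ge1$; in [1], $d=1$.

Fix a frequency at which $I-H$ and all $H_{ij}$, $i\sim j$, are invertible and the block diagonal noise spectrum $\Phi_E$ is positive definite. The entries lie in $\mathbb F=\mathbb C$. For a static real network, or at zero frequency, they lie in $\mathbb F=\mathbb R$, and "unitary" then means orthogonal. The output spectrum $\Phi$ satisfies

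$$K:=\Phi^{-1}=B^*B,\qquad B=\Phi_E^{-1/2}(I-H).$$

Knowing $K$ is the same as knowing the Wiener filters $W_{ij}=-K_{ii}^{-1}K_{ij}$ and their error spectra $K_{ii}^{-1}$.

*Definition 5 (Factors):* Let $\mathcal B$ be the space of block matrices over $\mathbb F$ with $B_{ij}=0$ unless $i=j$ or $i\sim j$. A matrix $B\in\mathcal B$ is *proper* if it is invertible and all its permitted blocks are invertible. It is a *factor* of $K$ if $B^*B=K$. The matrices $B$ and $UB$ are *equivalent* if $U$ is block diagonal and unitary. The set of equivalence classes of factors of $K$, proper or not, is $\mathcal F(K)$.

By polar decomposition, classes of proper matrices correspond one to one to pairs $(H,\Phi_E)$ through

$$H_{ij}=-B_{ii}^{-1}B_{ij},\qquad \Phi_{e_i}=(B_{ii}^*B_{ii})^{-1}.\tag{1}$$

*Definition 6 (Identifiability):* A proper $B$ is identifiable if every proper factor of $B^*B$ is equivalent to $B$.

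The first lemma allows us to count improper factors along with proper ones.

*Lemma 3.1:* If $\mathcal F(B^*B)$ generically has more than one element, then a generic $B$ is not identifiable. If $\mathcal F(B^*B)$ is generically finite, then generically all factors of $B^*B$ are proper.

*Proof:* The classes of invertible matrices have a common dimension $\nu$. Let $\rho\le\dim\mathcal B-\nu$ be the maximal rank of the differential of $B\mapsto B^*B$. This rank is attained generically.

If $\rho<\dim\mathcal B-\nu$, the level set near a generic $B$ is a manifold of dimension greater than $\nu$. It therefore meets infinitely many proper classes.

Suppose $\rho=\dim\mathcal B-\nu$. The invertible improper matrices form a union of classes of dimension less than $\dim\mathcal B$, so their image has dimension less than $\rho$. Where the rank is $\rho$, the fibers have dimension $\nu$, so the preimage of that image has dimension less than $\dim\mathcal B$. Hence a generic $B^*B$ has only proper factors. Both claims follow. ∎

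The second lemma is banded Cholesky elimination. A block row always has $d$ rows.

*Lemma 3.2:* Let $M\succeq0$ have blocks indexed by $0,\dots,q+1$. Suppose $M_{ij}=0$ for $|i-j|>2$ and $M_{i-1,i+1}$ is invertible for $1\le i\le q$. Then

$$M=\sum_{i=1}^q r_i^*r_i+M^\circ,$$

where $r_i$ is a block row supported on $\{i-1,i,i+1\}$ and $M^\circ\succeq0$ is supported on $\{q,q+1\}$. Each $r_i$ is unique up to a left unitary factor, and $\operatorname{rank}M^\circ=\operatorname{rank}M-qd$.

*Proof:* The case $q=0$ is trivial. For $q\ge1$, invertibility of $M_{02}$ and $M\succeq0$ give $M_{00}\succ0$. Only $r_1$ can contribute to block row $0$, which forces $r_1^*r_1=M_{\cdot0}M_{00}^{-1}M_{0\cdot}$. Subtracting this term leaves a positive semidefinite Schur complement and lowers the rank by $d$. Among the remaining indices, it changes only the blocks within $\{1,2\}$. Induction finishes the proof. ∎

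## IV. READING THE SPURIOUS EDGES

Since $G$ has no short cycles, the only possibly nonzero blocks of $K=B^*B$ are

$$\begin{aligned}K_{ij}&=B_{vi}^*B_{vj} &&(i\sim v\sim j,\ i\ne j),\\ K_{ij}&=B_{ii}^*B_{ij}+B_{ji}^*B_{jj} &&(i\sim j),\\ K_{ii}&=B_{ii}^*B_{ii}+\textstyle\sum_{v\sim i}B_{vi}^*B_{vi}.\end{aligned}\tag{2}$$

The first line gives the spurious edges. The classical three indicator rule of factor analysis [16] applies to them.

*Lemma 4.1:* Let $B$ be proper and $v$ a branch node. In any factor of $K=B^*B$, the off-diagonal part of block row $v$ is determined by $K$ up to a left unitary factor.

*Proof:* Take distinct $i,j,k\in\mathcal N(v)$. By (2), any factor $B'$ has invertible blocks $B'_{vi},B'_{vj},B'_{vk}$, and

$$B_{vi}'^*B'_{vi}=K_{ij}K_{kj}^{-1}K_{ki},\qquad B'_{vl}=(B_{vi}'^*)^{-1}K_{il}\quad(l\in\mathcal N(v)\setminus\{i\}).\tag{3}$$

The first equation fixes $B'_{vi}$ up to a unitary factor, and the second fixes the rest. ∎

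Section V takes $G$ as known. For trees it can be obtained as in [1]. The kin relation alone does not suffice once five-cycles are allowed [17], but (3) gives a test on values, in the spirit of the phase test of [3].

*Theorem 4.1:* Let $\mathbb F=\mathbb C$ and $b\ge1$. Suppose each cycle of length five or six contains at most one node of degree two. Then $G$ can be computed from $K=B^*B$ for generic $B$.

*Proof:* Generically $K_{ij}$ is invertible for all kins $i,j$, so the kin relation is known. Let $i,j,k$ be mutual kins. If they have a common neighbor, then $K_{ij}K_{kj}^{-1}K_{ki}$ is Hermitian by (3).

Suppose they have none. Two of them, say $i,j$, are nonadjacent and have a common neighbor $v$. If $v\ne k$, then $B_{vi}$ occurs in only one of the three factors. If $v=k$, the same is true of $B_{ii}$. That factor can be varied freely while the others stay fixed, so the product is generically not Hermitian.

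The test thus reveals the sets $\mathcal N(v)$ of the branch nodes. Delete all pairs inside these sets from the kin relation. The remaining graph $G_1$ consists of $G$ and one chord across each node of degree two.

A branch node $v$ is the only node adjacent in $G_1$ to all of $\mathcal N(v)$. Indeed, another such node would be adjacent in $G$ to at most one member. It would reach two members by chords, producing a six-cycle with two nodes of degree two. So the branch nodes and their edges are known.

A triangle of $G_1$ with two or three chords would likewise produce a forbidden cycle. Hence the triangles of $G_1$ are exactly the sets $\{w\}\cup\mathcal N(w)$ with $w$ of degree two. Now follow each chain from its branch end. Given an edge $w_{i-1}w_i$ with $w_i$ not a branch node, either this edge lies in a new triangle, whose third node is $w_{i+1}$, or $w_i$ is a leaf. ∎

*Remark 1:* Theorem 4.1 covers every tree with a branch node. It also covers the Petersen graph, in which all pairs are kins.

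## V. IDENTIFICATION OF BI-DIRECTED LDGS

Let $b\ge1$. By Lemma 4.1, each class in $\mathcal F(K)$ has a representative $B'$ with $B'_{vi}=B_{vi}$ for every branch node $v$ and every $i\sim v$. The matrices

$$\Delta_v:=B'_{vv}-B_{vv}\qquad(v\text{ a branch node})$$

depend only on the class. We show that they determine it.

For a chain with $p\ge1$, let $A$ be the block tridiagonal submatrix of $B$ on the interior.

*Definition 7 (Regular):* A proper $B$ is regular if $A$ is invertible for every chain. This is a generic property.

At the end $u$ of a chain, let $a_u$ be the block column with first block $B_{w_1u}$ and zeros elsewhere. Put $f_u=(B_{uw_1},0,\dots,0)$ and $h_u=(f_uA^{-1})^*$. At the other end of a connecting chain, define $a_v,f_v,h_v$ in the same way using $w_p$. The two ends are kept distinct even if $u=v$.

For a connecting chain $\gamma$, set

$$P_\gamma=-h_u^*a_v,\qquad Q_\gamma=-h_v^*a_u,\qquad N_\gamma=h_u^*h_v.$$

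If $p=0$, set instead $P_\gamma=B_{uv}$, $Q_\gamma=B_{vu}$ and $N_\gamma=0$. For a branch node $v$, set

$$D_v=B_{vv}-\sum h_v^*a_v,\qquad N_v=I+\sum h_v^*h_v\succ0,$$

with sums over all ends at $v$ of chains with $p\ge1$. The matrices $P,Q,D$ are those of Kron reduction [18] onto the branch nodes.

The block $(A^{-1})_{1p}$ is invertible. To see this, suppose $Ax$ is supported on the last block and $x_1=0$. Then rows $1,\dots,p-1$ successively force $x=0$. The same holds for $(A^{-1})_{p1}$. Hence $P_\gamma$ and $Q_\gamma$ are invertible.

*Theorem 5.1:* Let $b\ge1$ and let $B$ be regular. The map $B'\mapsto(\Delta_v)$ is a bijection from $\mathcal F(B^*B)$ onto the solutions of

$$\Delta_u^*P_\gamma+Q_\gamma^*\Delta_v+\Delta_u^*N_\gamma\Delta_v=0\quad\text{for each connecting chain }\gamma,\tag{4}$$

$$\Delta_v^*D_v+D_v^*\Delta_v+\Delta_v^*N_v\Delta_v=0\quad\text{for each branch node }v.\tag{5}$$

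In any solution, all $\Delta_v$ have the same rank.

*Proof:* Let $B'\in\mathcal B$ agree with $B$ off the diagonal in the branch rows. We sort the equations $B'^*B'=B^*B$ using (2).

The equations for spurious edges through branch nodes hold automatically. The equation for two adjacent branch nodes is (4). A chain with $p\ge1$ contributes

$$A'^*A'=A^*A,\qquad A'^*a'_u=A^*a_u-f_u^*\Delta_u\ \text{ at each end},\qquad a_u'^*a'_v=a_u^*a_v.\tag{6}$$

The last equation is absent for pendant chains and reads $0=0$ if $p\ge2$. No pair of nodes is counted twice, because kins are joined by a unique short path. What remains is one equation at each branch node:

$$(B_{vv}+\Delta_v)^*(B_{vv}+\Delta_v)+\sum a_v'^*a'_v=B_{vv}^*B_{vv}+\sum a_v^*a_v.\tag{7}$$

Suppose $B'$ is a factor. The first equation in (6) gives $A'=UA$ with $U$ a unitary matrix of size $pd$. The second then gives

$$[\,a'_u\ \ A'\ \ a'_v\,]=U R(\Delta),\qquad R(\Delta):=[\,a_u-h_u\Delta_u\ \ \ A\ \ \ a_v-h_v\Delta_v\,],\tag{8}$$

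where the last column is omitted for a pendant chain. Substitution in the last equation of (6) gives (4), and substitution in (7) gives (5).

Conversely, let $\Delta$ solve (4) and (5). For each chain with $p\ge1$, put $M=R(\Delta)^*R(\Delta)$, which has rank $pd$. By (4) and $A^*h_u=f_u^*$, this matrix differs from $R(0)^*R(0)$ only in blocks $(i,j)$ with $|i-j|\le1$. So Lemma 3.2 applies.

For a connecting chain take $q=p$, which gives $M^\circ=0$. For a pendant chain take $q=p-1$; then $M^\circ$ has rank $d$ and supplies the row of the leaf. In both cases we obtain rows with the required supports and with Gram matrix $M$. They satisfy (6) and (7), so they complete a factor. By (8), every factor with this $\Delta$ has the same Gram matrices $M$. The uniqueness in Lemma 3.2 makes it equivalent to the one constructed.

Finally, (4) can be written in the two forms

$$Q_\gamma^*\Delta_v=-\Delta_u^*(P_\gamma+N_\gamma\Delta_v),\qquad \Delta_u^*P_\gamma=-(Q_\gamma^*+\Delta_u^*N_\gamma)\Delta_v.$$

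Thus $\Delta_u$ and $\Delta_v$ have equal rank, and the connecting chains join all branch nodes. ∎

*Remark 2:* Let $G$ be a tree, $d=1$ and $\mathbb F=\mathbb C$. A nonzero solution has all $\Delta_v\ne0$. In the variables $Y_v=1/\Delta_v$, the equations become

$$P_\gamma Y_v+\overline{Q_\gamma Y_u}+N_\gamma=0,\qquad 2\operatorname{Re}(D_vY_v)+N_v=0.\tag{9}$$

The first family expresses every $Y_v$ through a single point of the plane. Each branch node with $D_v\neq0$ then confines this point to a line, and false factors correspond to points common to all the lines. Two lines usually meet and three usually do not. The next theorem proves the general form of this picture.

*Theorem 5.2:* Let $b\ge1$ and $b+2c\ge2$. The regular $B$ for which $\mathcal F(B^*B)$ has more than one element form a semialgebraic set. Its real codimension is at least

$$(2d-1)(b+2c-2)\quad\text{if }\mathbb F=\mathbb C,\qquad \tfrac12\big[(2d-1)(b+2c-2)+b\big]\quad\text{if }\mathbb F=\mathbb R.$$

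*Proof:* The set is semialgebraic by quantifier elimination. Fix the block columns of the non-branch nodes at the values they take in some regular matrix. It suffices to prove the bound in each such slice.

On the slice, all $A$, $f$, $h$, $N_\gamma$ and $N_v$ are constant. The matrices $P_\gamma$ and $Q_\gamma$ are fixed invertible multiples of distinct free blocks of $B$. Each $D_v$ equals $B_{vv}$ plus a linear function of off-diagonal blocks. So all $P_\gamma,Q_\gamma,D_v$, together with the blocks $B_{w_1u}$ of the pendant chains, are linear coordinates on the slice. Let $t$ be its real dimension.

For $1\le k\le d$, let $\mathcal Z_k$ consist of the pairs formed by a point of the slice and a solution of (4), (5) in which all $\Delta_v$ have rank $k$. By Theorem 5.1, the projections of the $\mathcal Z_k$ cover the set in question. Put

$$\kappa=d^2-(d-k)^2\ge2d-1.$$

The matrices of rank $k$ form a manifold of dimension $\kappa$ over $\mathbb F$.

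Fix the $\Delta_v$. Each equation is then real affine in its own group of coordinates.

- The image of $(P,Q)\mapsto\Delta_u^*P+Q^*\Delta_v$ consists of the matrices $X$ with $\xi^*X\eta=0$ for all $\xi\in\ker\Delta_u$ and $\eta\in\ker\Delta_v$. It has dimension $\kappa$ over $\mathbb F$.
- The image of $D\mapsto\Delta_v^*D+D^*\Delta_v$ consists of the Hermitian forms that vanish on $\ker\Delta_v$. Its real dimension is $\kappa$ if $\mathbb F=\mathbb C$ and $(\kappa+k)/2$ if $\mathbb F=\mathbb R$.

There are $b+c-1$ equations of the first kind and $b$ of the second. Over $\mathbb C$,

$$\dim\mathcal Z_k\le2\kappa b+t-2\kappa(b+c-1)-\kappa b=t-\kappa(b+2c-2).$$

Over $\mathbb R$,

$$\dim\mathcal Z_k\le\kappa b+t-\kappa(b+c-1)-\tfrac12b(\kappa+k)=t-\tfrac12\big[\kappa(b+2c-2)+bk\big].$$

Projection does not increase dimension. ∎

We turn to the exceptional graphs. Part 3 below uses the neutral subspace method for Riccati equations [19]; a different Riccati equation, in state space form, describes equal spectra in [6]. Part 4 is a periodic version of the classical reflection of zeros by an all-pass filter.

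*Theorem 5.3:* For generic $B$ and $K=B^*B$, the following hold.

1) If $G$ is a path, $\mathcal F(K)$ is in bijection with the Grassmannian of $d$-dimensional subspaces of $\mathbb F^{2d}$.
2) If $G$ is a tree with $b=1$, $\mathcal F(K)$ is in bijection with the group of unitary $d\times d$ matrices.
3) If $G$ is a tree with $b=2$ and $\mathbb F=\mathbb C$, $\mathcal F(K)$ has exactly $2^d$ elements, all proper.
4) If $G$ is a ring, $\mathcal F(K)$ has at least two elements.

*Proof:* 1) Every factor satisfies $B'\Phi B'^*=I$. Its first block row $r$ is therefore supported on the first two nodes and satisfies $r\Phi r^*=I$. Up to a unitary factor, such rows correspond to $d$-dimensional subspaces of $\mathbb F^{2d}$. For each of them, $K-r^*r$ is positive semidefinite of rank $(n-1)d$. Lemma 3.2 with $q=n-2$ gives rows $2,\dots,n-1$ and a remainder of rank $d$, which gives row $n$. All are unique up to unitary factors.

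2) Only (5) is present. The matrix $D$ is a Schur complement in $B$, so it is invertible. Completing the square shows that the solutions are exactly

$$\Delta=N^{-1/2}(U-I)N^{-1/2}D,\qquad U\text{ unitary}.$$

3) Let $u,v$ be the branch nodes and $\gamma$ the chain joining them. Generically $D_u$ and $D_v$ are invertible. Since $P_\gamma$ varies freely, the eigenvalues of $\Lambda=D_u^{-1}P_\gamma D_v^{-1}Q_\gamma$ and their conjugates are generically $2d$ distinct numbers. Define the invertible matrices

$$\Gamma_u=\begin{bmatrix}N_u&D_u\\D_u^*&0\end{bmatrix},\qquad\Gamma_v=\begin{bmatrix}N_v&D_v\\D_v^*&0\end{bmatrix},\qquad\Gamma=\begin{bmatrix}N_\gamma&P_\gamma\\Q_\gamma^*&0\end{bmatrix}.$$

Let $L_u$ be the column space of $\begin{bmatrix}\Delta_u\\I\end{bmatrix}$, and similarly $L_v$. Equation (5) at $u$ says that $L_u$ is *neutral*, that is, $\Gamma_uL_u=L_u^\perp$. Since $N_u\succ0$, every neutral subspace of dimension $d$ arises from a unique $\Delta_u$. The same holds at $v$. Equation (4) says that $\Gamma L_v=L_u^\perp$, or equivalently $\Gamma^*L_u=L_v^\perp$.

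For any solution, then, $L_v=\Gamma_v^{-1}\Gamma^*L_u$, and $L_u$ is invariant under $T=\Gamma_u^{-1}\Gamma\Gamma_v^{-1}\Gamma^*$. Conversely, let $L_u$ be neutral, invariant and of dimension $d$, and define $L_v$ by this formula. Then $\Gamma L_v=\Gamma_uL_u=L_u^\perp$ and $\Gamma_vL_v=\Gamma^*L_u=L_v^\perp$. So it suffices to count such $L_u$.

On $0\oplus\mathbb C^d$, the matrix $T$ acts as $\Lambda$. Since $\Gamma_uT$ is Hermitian, the spectrum of $T$ is closed under conjugation. It thus consists of $d$ conjugate pairs of simple nonreal eigenvalues. Eigenvectors $s,s'$ with eigenvalues $\mu,\mu'$ satisfy $s^*\Gamma_us'=0$ unless $\mu'=\bar\mu$. In that case the product is nonzero, because $\Gamma_u$ is invertible. Invariant subspaces are spanned by eigenvectors, so the required subspaces take one eigenvector from each pair. There are $2^d$ choices, and Lemma 3.1 gives properness.

4) Index the nodes modulo $n$. For $x\in\mathbb F^{nd}$, put $\varepsilon=Bx$, and let $s_i$ stack $x_i$ and $x_{i+1}$. Solving row $i$ for $x_{i+1}$ gives

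$$s_i=F_is_{i-1}+J_i\varepsilon_i,\qquad J_i=\begin{bmatrix}0\\B_{i,i+1}^{-1}\end{bmatrix},\qquad|\det F_i|=\frac{|\det B_{i,i-1}|}{|\det B_{i,i+1}|}.$$

Let $F=F_n\cdots F_1$. Generically $|\det F|\ne1$, and after reversing the ring if necessary, $|\det F|<1$. So there is a nonempty matrix $\eta_n$ over $\mathbb F$ of full row rank with $\eta_nF=\Lambda\eta_n$, where $\Lambda$ is invertible and has spectral radius less than one.

Put $\eta_{i-1}=\eta_iF_i$, $g_i=\eta_iJ_i$ and $y_i=\eta_is_i$. Then $y_i=y_{i-1}+g_i\varepsilon_i$ and $y_0=\Lambda y_n$. Define

$$\Pi_n=\sum_{j\ge0}\Lambda^j\Big(\sum_{i=1}^ng_ig_i^*\Big)\Lambda^{*j},\qquad\Pi_0=\Lambda\Pi_n\Lambda^*,\qquad\Pi_i=\Pi_{i-1}+g_ig_i^*.$$

The two expressions for $\Pi_n$ agree. Since $[\,J_n\ \ F_nJ_{n-1}\,]$ is invertible, $\Pi_n\succ0$, and hence all $\Pi_i\succ0$.

The matrix $\Pi_i^{-1/2}[\,\Pi_{i-1}^{1/2}\ \ g_i\,]$ has orthonormal rows and sends $(\Pi_{i-1}^{-1/2}y_{i-1},\varepsilon_i)$ to $\Pi_i^{-1/2}y_i$. Complete it to a unitary matrix. The $d$ new rows define a linear function $\varepsilon'_i$ of $x_{i-1},x_i,x_{i+1}$ with

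$$|\varepsilon_i'|^2=|\varepsilon_i|^2+q_{i-1}-q_i,\qquad q_i:=y_i^*\Pi_i^{-1}y_i.$$

Since $q_0=q_n$, summation shows that $\varepsilon'=B'x$ defines a factor of $K$. If it were equivalent to $B$, all the forms $q_i$ would coincide. But $q_0$ and $q_2$ are nonzero and depend on disjoint sets of variables. ∎

*Theorem 5.4 (Classification):* Let $G$ be connected, with $n\ge2$ and no cycle of length three or four, and let $d\ge1$. A generic bi-directed LDG on $G$ is identifiable from its spectrum at one frequency if

$$b+2c\ge3\quad(\mathbb F=\mathbb C),\qquad\qquad b+c\ge2\quad(\mathbb F=\mathbb R).$$

In all other cases a generic LDG is not identifiable.

*Proof:* If $b=0$, then $c\le1$. So either inequality implies $b\ge1$ and $b+2c\ge2$, and makes the corresponding bound in Theorem 5.2 positive. The remaining graphs are paths, rings, trees with $b=1$ and, over $\mathbb C$, trees with $b=2$. Theorem 5.3 and Lemma 3.1 apply to them. ∎

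For $d=1$, $\mathbb F=\mathbb C$ and $b\ge3$, the solution has a closed form. At each branch node $v$, compute the off-diagonal entries of row $v$ from (3), and take $B$ to be the representative having these entries. Let $Z_v$ be the $2\times n$ matrix whose first row is the unit vector at $v$ and whose second row holds these entries, with zero at $v$. The matrices

$$S_{uv}=Z_u\Phi Z_v^*\quad(u\ne v),\qquad S_{vv}=Z_v\Phi Z_v^*-\operatorname{diag}(0,1)$$

are computable from the data. Write $\mathcal B_r\subset\mathcal B$ for the real subspace of matrices with real off-diagonal entries.

*Theorem 5.5:* Let $B$ be regular, and let $u,v,w$ be distinct branch nodes with $S_{uu},S_{vv},S_{ww}$ invertible. Put

$$T_j=S_{uj}S_{jj}^{-1}S_{ju}S_{uu}^{-1}\quad(j=v,w),\qquad C=T_vT_w-T_wT_v.$$

If $C\ne0$, then $\mathcal F(K)$ has one element, and

$$B_{uu}=C_{11}/C_{12}.\tag{10}$$

All these hypotheses hold generically on $\mathcal B$, and also generically on $\mathcal B_r$.

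*Proof:* Let $X=B^{-1}$ and $\Omega_j=\begin{bmatrix}1&0\\B_{jj}&1\end{bmatrix}$. From $\Phi B^*=X$ and $B\Phi B^*=I$ we get, for all branch nodes $i,j$,

$$\tilde S_{ij}:=\Omega_iS_{ij}\Omega_j^*=\begin{bmatrix}\Phi_{ij}&X_{ij}\\\bar X_{ji}&0\end{bmatrix}.$$

Thus $S_{jj}$ is invertible exactly when $X_{jj}\ne0$, and then

$$\tilde S_{ij}\tilde S_{jj}^{-1}=\begin{bmatrix}X_{ij}/X_{jj}&(\Phi_{ij}X_{jj}-X_{ij}\Phi_{jj})/|X_{jj}|^2\\0&\bar X_{ji}/\bar X_{jj}\end{bmatrix}.\tag{11}$$

It follows that

$$\Omega_uT_j\Omega_u^{-1}=\begin{bmatrix}\lambda_j&\mu_j\\0&\bar\lambda_j\end{bmatrix},\qquad\lambda_j=\frac{X_{uj}X_{ju}}{X_{uu}X_{jj}},$$

for some $\mu_j$. Taking the commutator gives

$$C=\tau\begin{bmatrix}1\\-B_{uu}\end{bmatrix}\begin{bmatrix}B_{uu}&1\end{bmatrix},\qquad\tau=\mu_w(\lambda_v-\bar\lambda_v)-\mu_v(\lambda_w-\bar\lambda_w).$$

This proves (10). The calculation applies to every factor of $K$ normalized in the same way, so $\Delta_u=0$. By Theorem 5.1, all the $\Delta$'s vanish and the factor is unique.

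The quantity $\tau$ is a rational function of the real coordinates of $B$. For genericity, it suffices to find one point of $\mathcal B_r$, not necessarily proper, where it is defined and nonzero. Exchanging $v$ and $w$ if necessary, we may assume that some path from $u$ to $v$ avoids $w$.

Let $B_{uu}=\iota:=\sqrt{-1}$, and let the other diagonal entries be $1$. Set every permitted off-diagonal entry to $-t$, except those in row $w$, which are zero. Then $X_{ww}=\Phi_{ww}=1$, $X_{wu}=0$ and $\Phi_{uw}=X_{uw}$. By (11), $\lambda_w=0$ and $\mu_w=|X_{uw}|^2/\bar X_{uu}$.

For small $t>0$, the Neumann series shows that $X_{uu}$, $X_{vv}$ and $X_{uw}$ are nonzero, and that

$$\lambda_v=-\iota\,m^2t^{2\ell}(1+O(t)).$$

Here $\ell$ and $m$ are the length and the number of the shortest paths from $u$ to $v$ avoiding $w$. Hence $\tau\ne0$. ∎

---

**Algorithm 1** Recovery of all transfer functions ($d=1$, $b\ge3$)

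**Input:** $\Phi$ at one frequency, and $G$ (given, or found by Theorem 4.1)
**Output:** $H$ and $\Phi_E$ at that frequency

1. Compute the off-diagonal entries of the branch rows from (3).
2. Choose three branch nodes $u,v,w$ and compute $B_{uu}$ from (10).
3. For every other branch node $j$, solve $[\,B_{uu}\ \ 1\,]\,S_{uj}\,[\,B_{jj}\ \ 1\,]^*=0$ for $B_{jj}$.
4. Subtract the contributions of the branch rows from $K$. For each chain with $p\ge1$, read off $A^*A$ and the vectors $A^*a$ at its ends.
5. Complete the Gram matrix of the chain using $a^*\tilde a=(A^*a)^*(A^*A)^{-1}(A^*\tilde a)$ for end columns $a,\tilde a$. Factor it by Lemma 3.2.
6. Return $H$ and $\Phi_E$ from (1).

---

The equation in step 3 is the zero corner of $\tilde S_{uj}$. Its coefficient of $\bar B_{jj}$ is $\bar X_{ju}$, which the Neumann series shows to be generically nonzero on both $\mathcal B$ and $\mathcal B_r$. Steps 4 and 5 are justified by (2) and regularity. So the algorithm is generically exact on both spaces.

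*Remark 3:* Suppose $H(z)$ and $\Phi_E(z)$ are rational and the hypotheses of Theorem 5.5 hold at one frequency. By continuity they hold on an interval. A rational function is determined by its values on an arc, so no other rational LDG on $G$, causal or not, has the same spectrum.

*Remark 4:* Suppose the meter at node $i$ applies an unknown nonzero gain $g_i$ at the chosen frequency, as a clock offset would. This rescales the columns of $B$ and preserves identifiability. The algorithm returns $g_iH_{ij}/g_j$, so every loop gain $H_{ij}H_{ji}$ is still recovered exactly.

## VI. APPLICATION TO RADIAL POWER GRIDS

Consider the linearized swing dynamics used in [1],

$$m_i\ddot\theta_i+\delta_i\dot\theta_i=p_i-\sum_{j\sim i}\beta_{ij}(\theta_i-\theta_j).$$

The inertias $m_i$, dampings $\delta_i$ and susceptances $\beta_{ij}=\beta_{ji}$ are positive. The injections $p_i$ are uncorrelated and have unknown spectra $\sigma_i^2>0$ at a frequency $\omega\ne0$. Let $\Phi$ be $\omega^{-2}$ times the spectrum of $\dot\theta$ at $\omega$. Then $\Phi^{-1}=B^*B$, with

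$$B_{ij}=-\frac{\beta_{ij}}{\sigma_i},\qquad B_{ii}=\frac{\sum_j\beta_{ij}-m_i\omega^2+\iota\,\omega\delta_i}{\sigma_i}.\tag{12}$$

*Corollary 6.1:* On a tree with at least three branch nodes, for almost all parameter values, the single matrix $\Phi$ yields the tree. It also yields all $m_i,\delta_i,\beta_{ij},\sigma_i$ up to one common positive factor.

*Proof:* Let $B\in\mathcal B_r$ have negative entries on all edges. On a tree, the equations $\sigma_iB_{ij}=\sigma_jB_{ji}$ have a positive solution, unique up to scale. Equation (12) then determines $\beta$, $m$ and $\delta$, and their positivity is an open condition. So the parameters modulo scale are smooth coordinates on an open subset of $\mathcal B_r$.

On a tree, only the case $v=k$ occurs in the proof of Theorem 4.1. That case varies a diagonal entry, so the theorem also holds generically on $\mathcal B_r$. Algorithm 1 then returns $B$ up to row phases, which are fixed by the sign of the off-diagonal entries. ∎

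The common factor cancels in (12), so no method can recover it from $\Phi$.

## VII. RESULTS

The following examples are exact and can be checked by hand. In both, $d=1$, all permitted off-diagonal entries of $B$ are $-1$, and all leaves have diagonal entry $1$.

First take adjacent nodes $u,v$ with two leaves each, and let $B_{uu}=B_{vv}=2+3\iota$. Then $D_u=D_v=3\iota$ and $N_u=N_v=3$. The only nonzero solution of (4), (5) is $\Delta_u=\Delta_v=-2\iota$. The second factor has $B'_{uu}=B'_{vv}=2+\iota$, and each leaf row has off-diagonal entry $-1-2\iota$. For a leaf $l$ of $u$, both factors give

$$K_{uu}=16,\qquad K_{ll}=2,\qquad K_{uv}=-4,\qquad K_{lu}=-3-3\iota,$$

and both give the value $1$ on every spurious edge. So the data cannot decide between $H_{lu}=1$ and $H_{lu}=1+2\iota$.

Next take a path $u-v-w$, with two leaves at each of $u,w$ and one at $v$. Keep $B_{uu}=B_{vv}=2+3\iota$. By (9), $Y_w=Y_u=-\bar Y_v$, and the lines of $u$ and $v$ meet only at $Y_u=(-1+\iota)/2$. If $B_{ww}=3+3\iota$, then $2\operatorname{Re}(D_wY_w)+N_w=-1$ at this point, so the network is identifiable. If $B_{ww}=2+3\iota$, the third line passes through the point and a second proper factor exists. Genericity therefore cannot be dropped from Theorem 5.4.

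## VIII. CONCLUSIONS

The spurious edges of Wiener filtering fix all but one block of the equation at each branch node. For networks without cycles of length three or four, this generically determines the entire model exactly when $b+2c\ge3$, or $b+c\ge2$ in the static real case. The negative statements concern one frequency, and do not exclude identification from the full spectrum under causality assumptions. All results assume an exact spectrum. Finite sample accuracy and graphs with shorter cycles are not treated here.

## REFERENCES

[1] S. Talukdar, D. Deka, D. Materassi and M. Salapaka, "Exact topology reconstruction of radial dynamical systems with applications to distribution system of the power grid," *American Control Conference*, 2017. arXiv:1703.00847.

[2] D. Materassi and M. V. Salapaka, "On the problem of reconstructing an unknown topology via locality properties of the Wiener filter," *IEEE Trans. Automatic Control*, vol. 57, 2012.

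[3] S. Talukdar, D. Deka, H. Doddi, D. Materassi, M. Chertkov and M. V. Salapaka, "Physics informed topology learning in networks of linear dynamical systems," *Automatica*, vol. 112, 2020.

[4] S. Talukdar, D. Deka, M. Chertkov and M. Salapaka, "Topology learning of radial dynamical systems with latent nodes," arXiv:1803.02793.

[5] B. D. O. Anderson and M. Gevers, "Identifiability of linear stochastic systems operating under linear feedback," *Automatica*, vol. 18, 1982.

[6] D. Hayden, Y. Yuan and J. Gonçalves, "Network reconstruction from intrinsic noise," arXiv:1310.0375.

[7] H. Weerts, P. Van den Hof and A. Dankers, "Identifiability of linear dynamic networks," *Automatica*, vol. 89, 2018.

[8] E. M. M. Kivits and P. Van den Hof, "Identification of diffusively coupled linear networks through structured polynomial models," arXiv:2106.01813.

[9] S. Shahrampour and V. M. Preciado, "Topology identification of directed dynamical networks via power spectral analysis," *IEEE Trans. Automatic Control*, vol. 60, 2015.

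[10] R. Foygel, J. Draisma and M. Drton, "Half-trek criterion for generic identifiability of linear structural equation models," *Ann. Statist.*, vol. 40, 2012.

[11] M. Drton, R. Foygel and S. Sullivant, "Global identifiability of linear structural equation models," *Ann. Statist.*, vol. 39, 2011.

[12] A. Boushehrian, S. Salehkaleybar and N. Kiyavash, "Causal effect identifiability in linear structural causal models with cycles," arXiv:2612.18781.

[13] "Generic identification in tree-shaped structural causal models: a complete graphical criterion," arXiv:2612.49087.

[14] A. L. Garcez Vicente and S. Salehkaleybar, "Identifiability from stationary covariance in linear SDEs with reciprocal interactions and latent variables," arXiv:2610.31310.

[15] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[16] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," *Proc. Third Berkeley Symposium*, vol. 5, 1956.

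[17] A. Adamaszek and M. Adamaszek, "Uniqueness of graph square roots of girth six," arXiv:0912.2291.

[18] F. Dörfler and F. Bullo, "Kron reduction of graphs with applications to electrical networks," *IEEE Trans. Circuits and Systems I*, vol. 60, 2013.

[19] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford University Press, 1995.
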